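\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\BB{{\mathbb{B}}}

\title{The Twin Paradox without continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of \cite{Cheze}, no continuous aggregation rule on a sphere satisfies the Twin Condition for three or more players. We ask what happens when continuity is dropped. On a connected complete Riemannian manifold of dimension $n\geq1$, for instance $S^n$, we prove that a rule for $k$ players satisfying the Twin Condition exists if and only if $n\geq 2$ or $k\leq 4$. It can then be chosen anonymous and unanimous. It can be chosen Pareto if and only if $k\leq4$.
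\end{abstract}

\maketitle

\section*{Introduction}
The purpose of this note is to find out whether continuity is to blame for the Twin Paradox. In the model of \cite{Chichilnisky80}, each of $k$ players chooses a point of a space $X$, and an aggregation rule $f:X^k\to X$ returns a social outcome. When $X$ is a metric space, \cite{Cheze} introduced the Twin Condition: if one player adopts the point $x$ of another player, the outcome must come strictly closer to $x$, or stay at $x$ if it was already there. Using homology, he proved that no continuous rule on the sphere $S^n$ has this property when $k\geq3$. He also proved that continuous rules on $S^n$ cannot avoid the No Show Paradox. For finitely many alternatives, these paradoxes go back to \cite{FishburnBrams} and \cite{Moulin88}.\\

The axioms of topological social choice are usually easy to satisfy once continuity is dropped. For the Twin Condition this is not clear. With many players, dictatorships, plurality rules and medians violate it because they ignore some changes of opinion. The arithmetic mean violates it too: if the profile $(0,-1,1)$ becomes $(0,0,1)$, the mean leaves $0$. So we ask: \emph{is there any rule at all which satisfies the Twin Condition?}

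We answer this question for every connected complete Riemannian manifold $M$ of dimension $n\geq1$. Such a rule exists if and only if $n\geq2$ or $k\leq4$ (Theorem~\ref{thm:main}). Thus continuity can be deleted from Ch\`eze's theorem for the circle with at least five players, and in no other case. The main work is the construction for $n\geq2$. It uses a vote among finitely many points placed at very different distances from a base point, followed by a perturbation which breaks the remaining ties.

The resulting rule is anonymous and unanimous, but it stays in a small ball whenever the players disagree. We show that some defects are inevitable. A Pareto rule satisfying the Twin Condition exists on $M$ if and only if $k\leq4$ (Theorem~\ref{thm:pareto}). On a sphere with many players, every rule satisfying the Twin Condition sometimes misses, by a fixed distance, a point chosen by all but a bounded number of them. On $\RR^n$ with $n\geq2$, on the contrary, such a rule can follow a strict majority as closely as we wish (Theorem~\ref{thm:majority}).\\

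The closest earlier results without continuity concern strategy-proofness. Indeed, the Twin Condition can be read as a strict incentive to be truthful, imposed only on a player whose true point is also reported by somebody else.

\cite{SchummerVohra} described the onto strategy-proof rules on networks, and showed that a cycle gives decisive power to one player. \cite{CPS} proved that a Pareto optimal rule on the sphere is dictatorial if it is strictly or coalitionally strategy-proof. Recently, \cite{ChenWang} proved that ordinary strategy-proofness and unanimity already force a dictator on every sphere. Theorem~\ref{thm:main} shows that, for $n\geq2$, the conclusion changes completely when only twins need an incentive, even a strict one. We use the theorem of Chen and Wang once, for the spherical half of Theorem~\ref{thm:majority}. We know of no earlier work on our question.\\

In the first section we state the main theorem and treat dimension one. The second section contains the construction in higher dimension. The third is about efficiency and majorities, and the fourth is a short complement on the No Show Paradox. An appendix lists the classical facts $(R_1)$--$(R_4)$ of Riemannian geometry that we use.

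\section{The Twin Paradox in dimension one}
Let $(X,d)$ be a metric space. A \emph{rule} is any function $f:X^k\to X$. It is \emph{anonymous} if it is symmetric, and \emph{unanimous} if $f(x,\ldots,x)=x$ for all $x$. For a profile $P=(x_1,\ldots,x_k)$ we put $S(P)=\{x_1,\ldots,x_k\}$, and we write $\nu_P(x)$ for the number of players who choose $x$.

Let $x\neq y$ be two points of $S(P)$. If $P'$ is obtained from $P$ by changing the choice of one player from $y$ to $x$, we say that $P\to P'$ is a \emph{move from $y$ to $x$}. The move is \emph{reversible} if $\nu_P(y)\geq2$. In that case $S(P')=S(P)$, and $P'\to P$ is a move from $x$ to $y$. Otherwise the move is \emph{irreversible}, and $S(P')=S(P)\setminus\{y\}$. In this language, the definition of \cite{Cheze} reads as follows.

\begin{Def}
A rule $f$ satisfies the \emph{Twin Condition} if, for every move $P\to P'$ from $y$ to $x$,
$$d\big(f(P'),x\big)\leq d\big(f(P),x\big),$$
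with strict inequality unless $f(P)=x$.
\end{Def}

For a reversible move the inequality is always strict. Otherwise we would have $f(P)=f(P')=x\neq y$, and the reverse move would violate the condition.

From now on, $M$ is a connected complete Riemannian manifold without boundary, of dimension $n\geq1$, and $d$ is its geodesic distance. Here is our main result.

\begin{Thm}\label{thm:main}
There exists a rule $f:M^k\to M$ satisfying the Twin Condition if and only if $n\geq2$ or $k\leq4$. In these cases $f$ can be chosen anonymous and unanimous.
\end{Thm}

We begin with small electorates. A rule is called \emph{Pareto} if, for every profile $P$, no point is strictly closer than $f(P)$ to all the points of $S(P)$.

\begin{Lem}\label{lem:four}
If $k\leq4$, some anonymous, unanimous and Pareto rule on $M$ satisfies the Twin Condition.
\end{Lem}

\begin{proof}
Fix a total order on $M$, and for each unordered pair of points fix a midpoint of a minimizing geodesic between them. If two players choose $x$ and two choose $z\neq x$, let $f(P)$ be the midpoint of $x$ and $z$. In all other cases let $f(P)$ be the first of the most frequently chosen points. This rule is anonymous, unanimous and Pareto.

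After a move $P\to P'$ to $x$, at least two players choose $x$. Either $x$ is the only most frequent point of $P'$, and then $f(P')=x$, or two other players choose a point $z\neq x$. In the second case $z$ is the only most frequent point of $P$. So the outcome goes from $z$ to the midpoint, which is strictly closer to $x$.
\end{proof}

With five players, three points are enough for a contradiction in dimension one.

\begin{Lem}\label{lem:five}
Let $k\geq5$. Suppose that $X=\RR$ and $x<y<z$, or that $X=S^1$ and $x,y,z$ are the points with angles $0,\frac12,1$. Then no function $f:\{x,y,z\}^k\to X$ satisfies the Twin Condition.
\end{Lem}

\begin{proof}
Suppose that $f$ does. For $u,v\in\{x,y,z\}$ put
$$g(u,v)=f(u,v,x,y,z,x,\ldots,x).$$
Any change of $u$ or of $v$ is a reversible move. Hence, for $u'\neq u$ and $v'\neq v$,
\begin{equation}\label{eq:strict}
d\big(g(u,v),u\big)<d\big(g(u',v),u\big),\qquad d\big(g(u,v),v\big)<d\big(g(u,v'),v\big).
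\end{equation}
Let $u<v$. By \eqref{eq:strict}, the function $\Delta(p)=d(p,u)-d(p,v)$ is strictly increasing along the three points $g(u,u)$, $g(u,v)$, $g(v,v)$. As $|\Delta|\leq v-u$, we get $|\Delta(g(u,v))|<v-u$. This means that $g(u,v)$ lies in the interval $(u,v)$ or, on the circle, in the opposite arc $(u+\pi,v+\pi)$. We call $g(u,v)$ \emph{near} in the first case and \emph{far} in the second.

Put $a=g(x,y)$, $b=g(x,z)$ and $c=g(y,z)$. Then \eqref{eq:strict} gives
\begin{align}
d(a,y)&<d(b,y), & d(c,y)&<d(b,y),\label{eq:y}\\
d(b,z)&<d(a,z), & d(b,x)&<d(c,x).\label{eq:xz}
\end{align}
On the circle, a near point is within distance $1$ of each of $x,y,z$, and a far point is at distance at least $\pi-1$ from each of them. So these four inequalities force $a,b,c$ to be all near or all far.

If they are all near, \eqref{eq:xz} gives $a<b<c$. Then $|b-y|\leq\max(|a-y|,|c-y|)$, which contradicts \eqref{eq:y}. If they are all far, \eqref{eq:xz} gives $c<b<a$ in the arc $(\pi,\pi+1)$, which contradicts $a<y+\pi<c$.
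\end{proof}

\section{The Twin Paradox in higher dimension}
In this section we finish the proof of Theorem~\ref{thm:main}. We first show that, when $n\geq2$, it is enough to obtain strict gains for irreversible moves.

\begin{Def}
A rule $F$ satisfies the \emph{Almost Twin Condition} if, for every move $P\to P'$ to a point $x$, either $d(F(P'),x)<d(F(P),x)$, or the move is reversible and $F(P')=F(P)$.
\end{Def}

The next lemma is the only place where $n\geq2$ is needed. It breaks ties by adding unit vectors, which is the principle of the spherical scoring rule, see e.g. \citep{GneitingRaftery}.

\begin{Lem}\label{lem:ties}
Let $n\geq2$ and $\varepsilon>0$. Let $F:M^k\to M$ be an anonymous rule satisfying the Almost Twin Condition, whose image $\Gamma$ has finitely many points in each bounded set. Then some anonymous rule $f$ satisfies the Twin Condition and $d(f(P),F(P))<\varepsilon$ for all $P$.
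\end{Lem}

\begin{proof}
Fix a nonempty set $S\subset M$ of at most $k$ points, and a point $c\in\Gamma$. We define $f$ on the finitely many profiles $P$ with $S(P)=S$ and $F(P)=c$. By the assumption on $\Gamma$, we can choose $\mu=\mu(S,c)\in(0,\varepsilon)$ smaller than every nonzero number of the form
$$|d(x,c')-d(x,c)|,\qquad x\in S,\ c'\in\Gamma.$$

By $(R_4)$, for almost every $b\in M$ all the functions $d(x,\cdot)$, $x\in S$, are smooth near $b$. Let $\theta_x$ be the unit vector at $b$ which points along the minimizing geodesic to $x$. Suppose that $\theta_x=\theta_y$ for two distinct points of $S$, with $x$ the nearer to $b$. Then the minimizing geodesic from $y$ to $b$ passes through $x$. By $(R_1)$, there is only one minimizing geodesic between $x$ and $y$, and $b$ lies on its prolongation. A geodesic has measure zero because $n\geq2$. So we can fix $b$ with $d(b,c)<\mu/4$ for which the vectors $\theta_x$, $x\in S$, are defined and pairwise distinct.

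For $P=(x_1,\ldots,x_k)$ we set
$$f(P)=\exp_b(\eta\, w_P),\qquad w_P=\theta_{x_1}+\cdots+\theta_{x_k},$$
where $0<\eta<\mu/(4k)$. Thus $d(f(P),c)<\mu/2$. For $x\in S$, as $\eta\to0$,
$$d\big(f(P),x\big)=d(b,x)-\eta\,\theta_x\cdot w_P+O(\eta^2).$$
A move from $y$ to $x$ between two of our profiles adds $\theta_x-\theta_y$ to $w_P$. It therefore reduces the distance to $x$ by $\eta(1-\theta_x\cdot\theta_y)+O(\eta^2)$. We fix $\eta=\eta(S,c)$ so small that these finitely many quantities are positive.

Doing this for every pair $(S,c)$ defines an anonymous rule $f$. Consider any move $P\to P'$ to $x$. If $F(P')=F(P)$, the move is reversible, so $S(P')=S(P)$ and we have just treated it. Otherwise $d(F(P),x)-d(F(P'),x)$ is positive. Since $x$ belongs to both $S(P)$ and $S(P')$, this number exceeds both $\mu(S(P),F(P))$ and $\mu(S(P'),F(P'))$. It therefore exceeds the sum of the two perturbations, and $d(f(P'),x)<d(f(P),x)$.
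\end{proof}

This perturbation depends on $S(P)$, so it gives no control over irreversible moves. To handle these we use a vote among integers. Think of $s_x(u)=1$ as saying that $x$ prefers $u$ to the smaller integers, of $s_x(u)=-1$ as the opposite, and of $s_x(u)=0$ as an unclear opinion.

\begin{Def}
Let $q\geq0$ be an integer and put $H=2k+q$. A \emph{window system} on a set $X$ consists of functions $s_x:\RR\to\{-1,0,1\}$, $x\in X$, and of a collection of triples $(Y,u,j)$ called \emph{windows}. Here $Y\subset\RR$, the \emph{mark} $u$ is an integer in $Y$, and the \emph{level} $j$ belongs to $\{0,\ldots,H\}$. We require:
\begin{itemize}
\item[(W)] For every window $(Y,u,j)$ with $j<H$ and every $y\in X$, there is a window $(Y',u',j+1)$ such that $Y'\subset Y$, $u'>u$, and $s_y$ is a nonzero constant on $Y'$.
\end{itemize}
A window $(Y,u,j)$ is \emph{clear} for a profile $P$ if each $s_x$, $x\in S(P)$, is a nonzero constant on $Y$. Its \emph{score} is then
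$$\sigma_P(Y)=\sum_{x\in S(P)}\big(2\nu_P(x)-1\big)\,s_x(u).$$
It is \emph{admissible} for $P$ if it is clear for $P$ and $j\leq q+\sigma_P(Y)$.
\end{Def}

We have $|\sigma_P(Y)|<2k$, so (W) applies to every admissible window. The weights $2\nu_P(x)-1$ ensure that an irreversible move changes every score by at least one. This pays for the one level needed to clarify the opinion of the point that disappears.

\begin{Lem}\label{lem:vote}
Consider a window system in which, for every profile $P$, the admissible windows have a largest mark $U(P)$. Let $P\to P'$ be a move from $y$ to $x$.
\begin{enumerate}
\item If $U(P')>U(P)$, then $s_x(U(P'))=1$.
\item If $U(P')<U(P)$, then $s_x(U(P))=-1$.
\item If the move is irreversible, then $U(P')\neq U(P)$.
\end{enumerate}
\end{Lem}

\begin{proof}
A window $(Y,u,j)$ which is clear for $P$ is clear for $P'$, and
\begin{equation}\label{eq:score}
\sigma_{P'}(Y)-\sigma_P(Y)=
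\begin{cases}
2s_x(u)-2s_y(u)&\text{if the move is reversible,}\\
2s_x(u)-s_y(u)&\text{if it is irreversible.}
\end{cases}
\end{equation}

Let $(Y,u,j)$ be admissible for $P$, with $s_x(u)=1$. If the move is reversible, this window is admissible for $P'$ by \eqref{eq:score}, so $U(P')\geq u$. If it is irreversible, let $(Y',u',j+1)$ be given by (W) for the point $y$. This window is clear for $P$, and
$$\sigma_{P'}(Y')\geq\sigma_P(Y')+1=\sigma_P(Y)+1.$$
So it is admissible for $P'$, and $U(P')>u$.

Now let $(Y,u,j)$ be admissible for $P'$, with $s_x(u)=-1$. If the move is reversible, this window is clear for $P$, and it is admissible for $P$ by \eqref{eq:score}. So $U(P)\geq u$. If the move is irreversible, apply (W) again with the point $y$. The new window is clear for $P$, since $S(P)=S(P')\cup\{y\}$, and
$$\sigma_P(Y')\geq\sigma_{P'}(Y')+1=\sigma_{P'}(Y)+1.$$
So it is admissible for $P$, and $U(P)>u$.

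As $x\in S(P)\cap S(P')$, both $s_x(U(P))$ and $s_x(U(P'))$ are nonzero. The three assertions follow by applying the first argument with $u=U(P)$ and the second with $u=U(P')$.
\end{proof}

We now build a window system on $M$. Fix a point $o\in M$, and let $R$ and $C$ be the constants of $(R_2)$ and $(R_3)$. Let $\BB$ be the closed unit ball of the tangent space at $o$. For $x\in M$, $0<t\leq R$ and $w\in\BB$ put
$$h_x(t,w)=\frac{d\big(x,\exp_o(tw)\big)-d(x,o)}{t}.$$
By $(R_2)$ we have $|h_x|\leq1$, and $h_x(t,\cdot)$ is $2$-Lipschitz. The next lemma says that a player's opinion about a direction cannot keep changing with the scale.

\begin{Lem}\label{lem:variation}
Put $V=2C+20$. Let $x\in M$ and $w\in\BB$. If $t_1,\ldots,t_L\in(0,R]$ and $t_{i+1}\geq2t_i$ for all $i<L$, then
$$\sum_{i=1}^{L-1}\big|h_x(t_{i+1},w)-h_x(t_i,w)\big|\leq V.$$
\end{Lem}

\begin{proof}
Write $h(t)=h_x(t,w)$, $\ell=d(x,o)$ and $T=\min(R,\ell/2)$. If $\ell=0$ then $h$ is constant, so assume $\ell>0$. By $(R_3)$, the function $th(t)-Ct^2/T$, extended by $0$ at $t=0$, is concave on $[0,T]$. Hence $h(t)-Ct/T$ is nonincreasing on $(0,T]$. Its values lie in $[-1-C,1]$. So the terms with $t_{i+1}\leq T$ contribute at most $(2+C)+C$.

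If $t_i>T$, then $t_i>\ell/2$. The triangle inequality gives $\big|h(t_i)-|w|\big|\leq2\ell/t_i$, and the sum of these bounds over all such $i$ is at most $8$. So the terms with $t_i>T$ contribute at most $16$. At most one term remains, and it is at most $2$.
\end{proof}

In the construction below, a player with a clear opinion puts a candidate above all the preceding ones or below all of them. This pattern is borrowed from the group-separable preferences of \cite{Inada}.

\begin{Lem}\label{lem:almost}
For every $k$, some anonymous rule $F:M^k\to M$ with finite image satisfies the Almost Twin Condition.
\end{Lem}

\begin{proof}
\emph{The candidates.} Take $q=3k$, so that $H=5k$. Put $\rho_j=64^{-j}$ and $\rho=\rho_H$. Choose a finite set $\Omega\subset\BB$ such that every point of $\BB$ is within distance $\rho$ of $\Omega$, and let $N=|\Omega|$. Choose an integer $K\geq1+NV/\rho$, and put $L_j=NK^{H-j}$ and $L=L_0$. Let $w_1,\ldots,w_L$ run through $\Omega$ periodically, with period $N$. We set
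$$t_i=R\,(\rho/2)^{L-i},\qquad c_i=\exp_o(t_iw_i)\qquad(1\leq i\leq L).$$
Put $s_x(i)=1$ if $h_x(t_i,w_i)\leq-\rho$, and $s_x(i)=-1$ if $h_x(t_i,w_i)\geq\rho$. All other values of $s_x$ are $0$. For $l<i$ we have $|d(x,c_l)-d(x,o)|\leq t_l\leq\rho t_i/2$. Therefore, for all $l<i$,
\begin{equation}\label{eq:compare}
\begin{aligned}
s_x(i)=1&\ \Longrightarrow\ d(x,c_i)<d(x,c_l),\\
s_x(i)=-1&\ \Longrightarrow\ d(x,c_i)>d(x,c_l).
\end{aligned}
\end{equation}

\emph{The windows.} Let $J\subset\{1,\ldots,L\}$ be a set of $L_j$ consecutive integers, and let $D\subset\BB$ be a closed ball of radius $\rho_j$. The set
$$Y(J,D)=\{i\in J:\ w_i\in D\}$$
is nonempty, because $D$ meets $\Omega$ and $J$ contains a full period. The windows of level $j$ are these sets, each marked by its smallest element.

\emph{Property} (W). Consider $Y(J,D)$ of level $j<H$, and $y\in M$. Cut $J$ into $K$ consecutive blocks of length $L_{j+1}$. The first block contains a full period, so it contains the mark. Sum the inequality of Lemma~\ref{lem:variation} over $w\in\Omega$. Since $NV/(K-1)\leq\rho$, one of the other $K-1$ blocks, say $J'$, satisfies
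\begin{equation}\label{eq:stable}
|h_y(t_i,w)-h_y(t_{i'},w)|\leq\rho\qquad\text{for all } i,i'\in J',\ w\in\Omega.
\end{equation}

Fix $i'\in J'$ and put $t=t_{i'}$. Let $a$ be the center of $D$, and put $p=\exp_o(ta)$ and $r=t\rho_j/4$. On the closed ball of center $p$ and radius $r$, the function $d(y,\cdot)$ takes two values which differ by at least $r/2$. Indeed, if $d(y,p)\geq r/2$, we can travel a distance $r/2$ from $p$ towards $y$. If not, we compare $y$ itself with a point at distance $r$ from $p$.

By $(R_2)$, each point of this ball has the form $\exp_o(tw)$ with $|w-a|\leq\rho_j/2$. So there is a vector $a'$ with
$$|a'-a|\leq\rho_j/2\qquad\text{and}\qquad |h_y(t,a')|\geq\frac{r}{4t}=4\rho_{j+1}.$$
Let $D'\subset D$ be the closed ball of center $a'$ and radius $\rho_{j+1}$. For $i\in Y(J',D')$, the Lipschitz bound and \eqref{eq:stable} give
$$|h_y(t_i,w_i)-h_y(t,a')|\leq\rho+2\rho_{j+1}\leq3\rho_{j+1}.$$
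Hence $h_y(t_i,w_i)$ has the sign of $h_y(t,a')$, and its absolute value is at least $\rho$. So $s_y$ is a nonzero constant on $Y(J',D')$. This window is contained in $Y(J,D)$, and its mark is larger because $J'$ is not the first block. This proves (W).

\emph{The rule.} Given $P$, start from the window of level $0$ and apply (W) once for each point of $S(P)$. We obtain a window which is clear for $P$ and has level at most $k$. Its score exceeds $-2k$, so it is admissible. Thus $U(P)$ is defined, and we put $F(P)=c_{U(P)}$. This rule is anonymous. It satisfies the Almost Twin Condition by Lemma~\ref{lem:vote} and \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $k\leq4$ is Lemma~\ref{lem:four}. If $n=1$, then $M$ is isometric to $\RR$ or, after rescaling, to $S^1$. So Lemma~\ref{lem:five} excludes $k\geq5$.

If $n\geq2$, Lemmas~\ref{lem:almost} and~\ref{lem:ties} give an anonymous rule $f$ satisfying the Twin Condition. We make it unanimous by redefining $f(x,\ldots,x)=x$. No move starts from such a profile, and a move which ends there is a move to $x$. So the Twin Condition still holds.
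\end{proof}

\section{The price of the Twin Condition}
In this section we ask how responsive a rule satisfying the Twin Condition can be. For efficiency, the threshold of five players holds in every dimension.

\begin{Thm}\label{thm:pareto}
There exists a Pareto rule $f:M^k\to M$ satisfying the Twin Condition if and only if $k\leq4$.
\end{Thm}

\begin{proof}
By Lemma~\ref{lem:four} we may assume $k\geq5$. Take three distinct points $x,y,z$, in this order, in the interior of a minimizing geodesic. Let $I$ be its segment from $x$ to $z$, which we identify with a real interval. Let $p\notin I$. By $(R_1)$, $p$ lies on no minimizing geodesic between two of the three points. So $d(p,u)+d(p,v)>d(u,v)$ for all $u,v\in\{x,y,z\}$.

It follows that $I$ and the three open intervals $\big(u-d(p,u),\,u+d(p,u)\big)$ meet pairwise. Hence they have a common point, which is strictly closer than $p$ to each of $x,y,z$. A Pareto rule therefore maps $\{x,y,z\}^k$ into $I$, and Lemma~\ref{lem:five} shows that it violates the Twin Condition.
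\end{proof}

For majorities the geometry matters: spheres and Euclidean spaces behave in opposite ways.

\begin{Thm}\label{thm:majority}\
\begin{enumerate}
\item For each $n\geq1$ there are an integer $m$ and a number $\varepsilon>0$ with the following property. If $k>m$ and $f:(S^n)^k\to S^n$ satisfies the Twin Condition, then there are $P$ and $x$ with $\nu_P(x)\geq k-m$ and $d(f(P),x)>\varepsilon$.
\item For all $n\geq2$, $k\geq1$ and $\varepsilon>0$, some anonymous and unanimous rule $f:(\RR^n)^k\to\RR^n$ satisfies the Twin Condition, and has $|f(P)-x|<\varepsilon$ whenever $\nu_P(x)>k/2$.
\end{enumerate}
\end{Thm}

A rule $g$ is \emph{strategy-proof} if $d(g(P),x_i)\leq d(g(Q),x_i)$ whenever $Q$ differs from $P=(x_1,\ldots,x_k)$ only in the $i$-th coordinate. We need the spherical case of \cite[Theorem~1]{ChenWang}: \emph{for $n\geq1$, every unanimous strategy-proof rule on $S^n$ is the projection on one fixed coordinate.} This theorem assumes neither continuity nor measurability. We combine it with compactness and with the classical splitting of a minimal decisive set \citep{Arrow}.

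\begin{proof}[Proof of Theorem~\ref{thm:majority} (1)]
Let $A$ consist of three points of a great circle at mutual distance $2\pi/3$. We say that player $i$ \emph{leads} a rule $g:(S^n)^3\to S^n$ if $d(g(x_1,x_2,x_3),x_i)<\pi/3$ for all $x_1,x_2,x_3\in A$. For a finite set $T\supset A$ and $0<\varepsilon\leq1$, let $G(T,\varepsilon)$ be the set of three-player rules $g$ such that:
\begin{itemize}
\item no player leads $g$;
\item the strategy-proofness inequalities hold for profiles $P,Q\in T^3$;
\item $d(g(x,x,x),x)\leq\varepsilon$ for all $x\in T$.
\end{itemize}
These sets are closed in the space of all three-player rules, which is compact for pointwise convergence. A rule lying in all of them would be unanimous and strategy-proof without being a projection. So their intersection is empty, and some finite intersection is already empty. Taking the union of the corresponding sets $T$ and the least $\varepsilon$, we obtain one empty set $G(T,\varepsilon)$. Put $m=|T|+1$.

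Suppose that $f$ satisfies the Twin Condition, and that $d(f(P),x)\leq\varepsilon$ whenever $\nu_P(x)\geq k-m$. Fix one player at each point of $T$, and let $E$ be the set of the other players. A partition of $E$ into three blocks, possibly empty, defines a three-player rule $g$, in which all members of a block choose the same point. A block can pass from one point of $T$ to another by successive moves, so $g$ satisfies the strategy-proofness inequalities on $T^3$. Moreover $d(g(x,x,x),x)\leq\varepsilon$. As $G(T,\varepsilon)$ is empty, some block leads $g$.

Call $B\subset E$ \emph{decisive} if, for all $a,b\in A$, the outcome is at distance less than $\pi/3$ from $a$ when $B$ chooses $a$ and $E\setminus B$ chooses $b$. We have shown that every partition into three blocks has a decisive block. A set and its complement cannot both be decisive. A set with at most one element is not decisive, because the outcome is then within $\varepsilon<\pi/3$ of $b$. So a minimal decisive set $B$ splits into two nonempty sets $B_1$ and $B_2$. None of $B_1$, $B_2$, $E\setminus B$ is decisive, a contradiction.
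\end{proof}

For the second assertion we use windows to imitate a coordinatewise weighted median, in the spirit of \cite{Moulin80}.

\begin{proof}[Proof of Theorem~\ref{thm:majority} (2)]
Fix $\delta>0$ and one coordinate. For $x\in\RR^n$ let $\tau_x$ be this coordinate of $x/\delta$, and put $s_x(u)=\operatorname{sign}(\tau_x-u)$. Take $q=0$, $H=2k$ and $W_j=(4k+4)^{H-j}$. The windows of level $j$ are the intervals $[u-W_j,u+W_j]$, $u\in\ZZ$, marked by their centers. We note:
\begin{itemize}
\item[$(*)$] If $j<H$, an open interval of length $W_j$ contains a window of level $j+1$ which avoids any prescribed set of at most $k$ numbers.
\end{itemize}
Indeed, some open subinterval of length $4W_{j+1}$ avoids these numbers, and its open middle half contains an integer. Applying $(*)$ to $(u,u+W_j)$ gives (W). A window of level $0$ lying below all the $\tau_x$, $x\in S(P)$, is admissible for $P$, and no window with a mark above all of them is. So $U(P)$ is defined.

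Let $P\to P'$ be a move to $x$ with $U(P')\neq U(P)$. We claim that
\begin{equation}\label{eq:closer}
|U(P')-\tau_x|<|U(P)-\tau_x|.
\end{equation}
If $U(P')>U(P)$, Lemma~\ref{lem:vote} gives $U(P')<\tau_x$, and we are done. Suppose $U(P')<U(P)$, and let $(Y,U(P),j)$ be admissible for $P$. By Lemma~\ref{lem:vote} we have $s_x=-1$ on $Y$, so $U(P)-\tau_x>W_j$. By $(*)$, the interval $(\tau_x-W_j,\tau_x)$ contains a window $Y'$ of level $j+1$ which is clear for $P$. All the sign functions are nonincreasing, and $s_x=1$ on $Y'$. With \eqref{eq:score} this gives
$$\sigma_{P'}(Y')\geq\sigma_P(Y')\geq\sigma_P(Y)+2>j+1.$$
So $Y'$ is admissible for $P'$. Hence $\tau_x-W_j<U(P')<U(P)$, which proves \eqref{eq:closer}.

Now suppose $\nu_P(x)>k/2$. The weight $2\nu_P(x)-1$ is at least $k$, and the other weights add up to at most $k-1$. So the score of a clear window has the sign of $s_x$. Therefore $U(P)<\tau_x$, and $(*)$ provides an admissible window of level $1$ in $(\tau_x-W_0,\tau_x)$. Thus $|U(P)-\tau_x|<W_0$.

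Let $U_1,\ldots,U_n$ be the functions obtained for the $n$ coordinates, and put $F=\delta\,(U_1,\ldots,U_n)$. This rule is anonymous and takes its values in $\delta\ZZ^n$. It satisfies the Almost Twin Condition by \eqref{eq:closer} and Lemma~\ref{lem:vote}~(3). If $\nu_P(x)>k/2$, then $|F(P)-x|<\sqrt n\,W_0\delta$. We choose $\delta$ so that this bound is $\varepsilon/2$, apply Lemma~\ref{lem:ties} with $\varepsilon/2$, and make the rule unanimous as in the proof of Theorem~\ref{thm:main}.
\end{proof}

The proof of the first assertion gives no explicit value of $\varepsilon$. We do not know whether every $\varepsilon<\pi$ works for a suitable $m$.

\section{The No Show Paradox}
For comparison, we record that the second theorem of \cite{Cheze} needs continuity in every dimension. Let $P+x$ denote a profile obtained by inserting into $P$ a new player who chooses $x$. A family of rules $f$, one for each number of players, satisfies the \emph{Participation Condition} if $d(f(P+x),x)\leq d(f(P),x)$ for all $P$ and $x$, with strict inequality unless $f(P)=x$.

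Here Fr\'echet means are enough, and we claim no novelty for the argument. The weak inequality is the usual one for scoring rules. Strictness comes from the familiar first-order behavior of these means, compare \citep{LeBarden}.

\begin{Prop}
For each profile $P$ in $M$, let $f(P)$ be any minimizer of the function $E_P(p)=\sum_i d(p,x_i)^2$. Then $f$ satisfies the Participation Condition.
\end{Prop}

\begin{proof}
Minimizers exist by $(R_1)$. Put $p=f(P)$ and $p'=f(P+x)$. Adding $E_P(p)\leq E_P(p')$ and $E_{P+x}(p')\leq E_{P+x}(p)$ gives $d(p',x)\leq d(p,x)$. Suppose that equality holds and that $p\neq x$. Then $p$ also minimizes $E_{P+x}$.

Let $\gamma:\RR\to M$ be a unit speed geodesic with $\gamma(0)=p$ which is minimizing from $p$ to $x$. By $(R_3)$, $E_P$ is bounded above near $p$ by a smooth function with the same value at $p$. That function has a local minimum at $p$, so $E_P(\gamma(t))\leq E_P(p)+O(t^2)$. For small $t>0$ we also have $d(\gamma(t),x)^2=(d(p,x)-t)^2$. Hence $E_{P+x}(\gamma(t))<E_{P+x}(p)$ for small $t>0$, a contradiction.
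\end{proof}

\section*{Appendix: A Riemannian toolkit}
The following facts about a connected complete Riemannian manifold are classical, see e.g. \citep{Petersen,Sakai}.\\

$(R_1)$ Closed bounded sets are compact, and any two points are joined by a minimizing geodesic. If a minimizing geodesic remains minimizing when prolonged beyond one endpoint, it is the only minimizing geodesic between its endpoints.\\

$(R_2)$ Let $o\in M$. For every small enough $R>0$, the map $\exp_o$ is a bijection from $\{|v|\leq2R\}$ onto the closed ball of center $o$ and radius $2R$. On this set we have $d(o,\exp_ov)=|v|$ and
$$\tfrac12|v-v'|\leq d(\exp_ov,\exp_ov')\leq2|v-v'|.$$

$(R_3)$ If $p\neq x$, there is a smooth function $\varphi$ near $p$ with $\varphi\geq d(x,\cdot)$ and $\varphi(p)=d(x,p)$. Moreover, given $o$, we can choose $R$ in $(R_2)$ and $C>0$ so that, for all $x\neq o$ and $|w|\leq1$, the function
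$$t\longmapsto d\big(x,\exp_o(tw)\big)-Ct^2/T,\qquad T=\min\big(R,\,d(x,o)/2\big),$$
is concave on $[0,T]$.

We recall why $C$ does not depend on $x$. One takes $\varphi=d(x,x')+d(x',\cdot)$, where $x'$ lies on a minimizing geodesic from $p$ to $x$, at a small distance $T$ from $p$. Since $d^2$ is smooth near the diagonal of $M\times M$, the Hessian of $\varphi$ at $p$ is at most $C/T$, uniformly for $p$ near $o$ and $T\leq R$. The points $p=\exp_o(tw)$, $0\leq t\leq T$, satisfy $d(x,p)\geq T$, so this construction applies to them. Thus the displayed function is touched from above, at each interior point, by a smooth function with negative second derivative. This implies that it is concave.\\

$(R_4)$ A point $x$ and its cut locus form a closed set of measure zero. At a point $b$ outside this set, $d(x,\cdot)$ is smooth and its gradient is $-\theta_x$, where $\theta_x$ is the initial unit vector of the unique minimizing geodesic from $b$ to $x$.

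\end{document}
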